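# Sharp Precision Bounds on Classical Shadows from Photon Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The photon-number-resolving (PNR) shadows of Gandhari, Albert, Gerrits, Taylor and Gullans displace a mode at random and count its photons, but their efficient estimator uses the count through its parity. We determine what the rest of the count is worth. We construct an exactly unbiased shadow whose variance is $O(\sqrt N)\,\mathrm{Tr}\,O^2$ for every observable $O$ on the lowest $N$ Fock levels and every input state. The fidelity with a target named after the experiment can therefore be estimated to precision $\epsilon$ from $O(\sqrt N/\epsilon^2)$ samples. This is optimal for non-adaptive photon counting, even with arbitrary squeezing, whereas homodyne, heterodyne and parity shadows need $\Omega(N/\epsilon^2)$ samples. The same data reconstruct the density matrix in trace norm from $O(N^3/\epsilon^2)$ samples, which is optimal among all single-copy measurements. Up to logarithms and a constant factor per mode, the results extend to local measurements of entangled multimode states.

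## I. Introduction

A classical shadow is a record of randomized measurements from which many expectation values can be predicted, even if the observables are chosen after the data are taken [2]. For an $N$-dimensional system, Haar-random bases predict any pure-state fidelity with a number of samples independent of $N$. The standard measurements of a continuous-variable (CV) mode form much smaller families, and their cost grows with the photon-number cutoff $N$.

Gandhari et al. [1] placed these measurements in the shadow framework. They showed that $O(N^{13/3}\log N)$ homodyne samples or $O(N^4\log N)$ PNR samples suffice to estimate the truncated density matrix, and their simulations favored homodyne detection. Their PNR estimators form a one-parameter family. The only member with a polynomial guarantee weights a count $n$ by $(-1)^n$, so PNR and parity detection receive the same bound.

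In this paper, we ask whether the remaining information in the count changes the cost of a shadow. It does: for predicting fidelities, photon counting is quadratically more efficient than both parity and homodyne detection. Table I summarizes the results.

| Protocol | Fidelity, target named afterwards | Density matrix, upper bound |
|---|---|---|
| Homodyne | $\Omega(N)$ | $N^{13/3}\log N$, operator norm [1] |
| Displaced parity | $\Omega(N)$ | $N^4\log N$, operator norm [1] |
| Count-resolved shadows | $\Theta(N^{1/2})$ | $N^{3/2}\log N$, operator norm; $N^3$, trace norm (optimal) |
| Count-resolved shadows, $k$ modes | between $(c_0\sqrt N)^k$ and $(C\sqrt{N\log N})^k$ | $(CN^3)^k$, trace norm |

*Table I. Sample complexities at constant confidence, with a factor $\epsilon^{-2}$ omitted. Entries without a citation are proved below.*

The exponent has a geometric reading. A displaced Fock state is a circle in phase space, and it detects the coherence between two points only if it passes close to both. For points a distance $\sqrt N$ apart, a random center achieves this with probability about $N^{-1/2}$. A homodyne outcome is a line, and a superposition of two squeezed packets hides its coherence from all but a fraction $1/N$ of directions. Our main task is to show that no state hides better from circles than a pair of points does. This requires the third moment of the displaced Fock states, which we control through a sum of triple products of Laguerre functions.

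Inversion formulas for displaced photon counts have a long history [4–6]. Shen et al. [7] optimized the condition number of the inversion and found numerically that full counts outperform parity. They also observed that the coherence of a cat state is visible only for displacements near a bisector, which is the idea behind our lower bound for counting. Xu [8] recently proved that counting beats parity for one known coherence, that of $(|0\rangle+|n\rangle)/\sqrt2$, using displacements tuned to it. Our bound holds for all observables and all states, with a single distribution of settings.

Among other CV shadows, Refs. [3, 9] treat Gaussian measurements, and Ref. [10] treats counting after passive interferometers. We follow Becker et al. [3] in inverting a measurement channel on characteristic functions. Design-based protocols use other non-Gaussian measurements [11, 12]. For example, the variance bound for global GKP shadows [12] contains the squared $L^1$ norm of the observable's characteristic function, which can be of order $N$ for a pure target.

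Section II contains the general estimates, which Sec. III applies to a single mode. Section IV treats multimode states, Sec. V proves the lower bounds, and Sec. VI concludes. We assume ideal displacements and lossless detectors.

## II. Displaced photon counts: general case

Let $P_N$ project onto $|0\rangle,\dots,|N-1\rangle$. We call $O$ an *$N$-level* operator if $O=P_NOP_N$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. Integrals over $\mathbb C$ use the measure $d\xi=d^2\xi/\pi$.

Let $D(\xi)=\exp(\xi\hat a^\dagger-\bar\xi\hat a)$ and $\chi_A(\xi)=\mathrm{Tr}[AD(\xi)]$. The map $A\mapsto\chi_A$ is unitary from Hilbert–Schmidt operators to $L^2$, and we denote both norms by $\|\cdot\|_2$. The diagonal elements of $D(\xi)$ are $\ell_n(|\xi|)$, where $\ell_n(s)=e^{-s^2/2}L_n(s^2)$. Hence

$$p_A(n|\alpha):=\langle n|D(\alpha)^\dagger AD(\alpha)|n\rangle=\int\chi_A(\xi)\,\ell_n(|\xi|)\,e^{\alpha\bar\xi-\bar\alpha\xi}\,d\xi .\tag{1}$$

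This is a unitary Fourier transform of $\chi_A\ell_n$. For a state $\rho$, $p_\rho(n|\alpha)$ is the probability of counting $n$ photons after a displacement by $-\alpha$.

We fix the parameters

$$\kappa=64N,\qquad\lambda=\frac{\kappa-1}{\kappa+1},\qquad\kappa'=\sqrt{\kappa^2-1},\qquad\langle s\rangle=s+\kappa^{-1/2}.$$

Note that $\lambda\le e^{-2/\kappa}$ and $1/(2\kappa)\le\kappa-\kappa'\le1/\kappa$. The Hille–Hardy formula [13] gives

$$K(s,b):=\sum_{n\ge0}\lambda^n\ell_n(s)\ell_n(b)=\frac{\kappa+1}2\,e^{-\kappa(s-b)^2/2}\,e^{-(\kappa-\kappa')sb}\,\iota(\kappa'sb),\tag{2}$$

where $\iota(z)=e^{-z}I_0(z)=\frac1\pi\int_0^\pi e^{-z(1-\cos t)}dt$. We use three standard facts about this function:

$$\iota(z)\asymp(1+z)^{-1/2},\qquad|\iota^{(j)}(z)|\lesssim_j(1+z)^{-j-1/2},\qquad\iota(z)=\frac{1+O(1/z)}{\sqrt{2\pi z}}.$$

In particular,

$$\mu(s):=K(s,s)\asymp\sqrt\kappa\,e^{-(\kappa-\kappa')s^2}/\langle s\rangle.\tag{3}$$

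The function $\mu$ governs the mean of our estimator. Its variance is governed by

$$m(a,b,c)=\sum_{n\ge0}\lambda^n\ell_n(a)\ell_n(b)\ell_n(c).$$

**Lemma II.1.** *For all $a,b,c\ge0$,*

$$|m(a,b,c)|\lesssim\frac{\sqrt\kappa}{\langle a\rangle\langle b\rangle\langle c\rangle}.$$

*Proof.* Suppose first that one argument, say $c$, is below $\kappa^{-1/2}$. Since $|\ell_n|\le1$, Cauchy–Schwarz gives $|m|\le\sqrt{\mu(a)\mu(b)}$. Equation (3) implies $\mu(s)\lesssim\kappa/\langle s\rangle^2$, which proves the claim in this case.

Now let $a,b,c\ge\kappa^{-1/2}$. The average of $D(-ce^{i\theta})$ over $\theta$ is diagonal, with entries $\ell_n(c)$. Multiplying it by $D(a)$ and using $D(\xi)D(\eta)=e^{i\,\mathrm{Im}(\xi\bar\eta)}D(\xi+\eta)$ gives Watson's product formula [14],

$$\ell_n(a)\ell_n(c)=\frac1\pi\int_0^\pi\cos(ac\sin\theta)\,\ell_n(s(\theta))\,d\theta,\qquad s(\theta)=|a-ce^{i\theta}|.$$

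Therefore

$$m(a,b,c)=\frac1\pi\int_0^\pi\cos(ac\sin\theta)\,K(s(\theta),b)\,d\theta.\tag{4}$$

We need two properties of the positive function $K(\cdot,b)$.

(i) Its supremum and total variation are $O(\sqrt\kappa/b)$. For the supremum, use the decay of $\iota$ in Eq. (2) when $s\ge b/2$, and $K\le\kappa e^{-\kappa b^2/8}$ otherwise. For the variation, put $z=\kappa'sb$, so that

$$\partial_s\log K=s\Big[-\kappa+\kappa'^2b^2\frac{I_1(z)}{zI_0(z)}\Big].$$

The ratio $I_1(z)/(zI_0(z))=\sum_k2/(z^2+j_k^2)$ is decreasing, where the $j_k$ are the positive zeros of $J_0$. Thus $K(\cdot,b)$ is unimodal, and its variation is at most twice its supremum.

(ii) Integrating the power series of $I_0$ term by term gives

$$\int_0^\infty K(s,b)\,s\,ds=\frac{\kappa+1}{2\kappa}e^{-b^2/2\kappa}\le\frac{\sqrt\kappa}b.$$

On $[\pi/4,3\pi/4]$, substitute $s\,ds=ac\sin\theta\,d\theta$ in Eq. (4) and use (ii). On the two remaining intervals, write

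$$\cos(ac\sin\theta)=\frac{\partial_\theta\sin(ac\sin\theta)}{ac\cos\theta},$$

integrate by parts, and use (i) with the monotonicity of $s(\theta)$. Each interval contributes $O(\sqrt\kappa/abc)$. ∎

We now bound the third moment. For an operator $B$ whose characteristic function is a Schwartz function, define

$$Q_\rho(B)=\sum_n\lambda^n\int p_\rho(n|\alpha)\,|p_B(n|\alpha)|^2\,d\alpha,\qquad\|B\|_*=\bigg\|\frac{e^{2|\xi|^2/\kappa}}{\langle|\xi|\rangle}\,\chi_B\bigg\|_2 .$$

**Lemma II.2.** *For every state $\rho$,*

*(a) $Q_\rho(B)\lesssim\sqrt{\kappa\log\kappa}\;\|\rho\|_2\,\|B\|_*^2$;*

*(b) $Q_\rho(B)\lesssim\sqrt\kappa\;\|B\|_*^2$.*

*Proof.* Put $a=|\xi|$, $b=|\xi-\zeta|$ and $c=|\zeta|$. By Eq. (1) and the convolution theorem,

$$Q_\rho(B)=\iint\overline{\chi_\rho(\zeta)}\,\chi_B(\xi)\,\overline{\chi_B(\xi-\zeta)}\;m(a,b,c)\,d\xi\,d\zeta.\tag{5}$$

Insert Lemma II.1 and the inequality $1\le e^{2(a^2+b^2)/\kappa}e^{-c^2/\kappa}$. Cauchy–Schwarz in $\xi$ then gives

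$$Q_\rho(B)\lesssim\sqrt\kappa\,\|B\|_*^2\int|\chi_\rho(\zeta)|\,\frac{e^{-c^2/\kappa}}{\langle c\rangle}\,d\zeta.\tag{6}$$

The function $e^{-c^2/\kappa}/\langle c\rangle$ has $L^2$ norm $O(\sqrt{\log\kappa})$, which proves (a). Part (b) uses the oscillation of $m$ and is proved in Appendix A. ∎

The measure $d\alpha$ is not normalizable, so a physical protocol needs an importance weight that grows with $|\alpha|$. The next lemma absorbs such a weight into $B$. A *word* $W$ is a product of $|W|\ge0$ factors, each equal to $\hat a/\sqrt\kappa$ or $\hat a^\dagger/\sqrt\kappa$.

**Lemma II.3.** *For all $\alpha$ and $n$,*

$$(1+|\alpha|^2/\kappa)\,|p_B(n|\alpha)|\le8\,(1+n/\kappa)\max_{|W|\le3}|p_{BW}(n|\alpha)|.$$

*Proof.* Write $r=|\alpha|/\sqrt\kappa$, $\nu=1+n/\kappa$ and $S_j=\max_{|W|\le j}|p_{BW}|$. The vector $D(\alpha)|n\rangle$ is an eigenvector of $(\hat a-\alpha)^\dagger(\hat a-\alpha)$ with eigenvalue $n$. Hence

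$$|\alpha|^2p_B=np_B-p_{B\hat a^\dagger\hat a}+\bar\alpha\,p_{B\hat a}+\alpha\,p_{B\hat a^\dagger},$$

which gives $r^2S_0\le\nu S_2+2rS_1$. Multiplying by $S_0$ yields $(rS_0)^2\le\nu S_2^2+2(rS_0)S_2$, so $rS_0\le3\sqrt\nu\,S_2$. Applying this last inequality to each $BW$ with $|W|\le1$ gives $rS_1\le3\sqrt\nu\,S_3$. Therefore $(1+r^2)S_0\le S_0+\nu S_2+6\sqrt\nu\,S_3\le8\nu S_3$. ∎

## III. Applications

### A. Count-resolved shadows

In each round, we draw $\alpha$ from the probability density

$$q(\alpha)=\kappa^{-1}(1+|\alpha|^2/\kappa)^{-2}$$

with respect to $d\alpha$, displace the mode by $-\alpha$, and count $n$ photons. This is the PNR experiment of Ref. [1], with its disk of displacements replaced by a smooth distribution on the same scale $|\alpha|\sim\sqrt N$. The *count-resolved snapshot* is the Hermitian matrix

$$\sigma(\alpha,n)=\frac{\lambda^n}{q(\alpha)}\int\frac{\ell_n(|\xi|)}{\mu(|\xi|)}\,e^{\alpha\bar\xi-\bar\alpha\xi}\;P_ND(\xi)P_N\;d\xi.\tag{7}$$

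A shadow $\sigma_T$ of size $T$ is the average of $T$ independent snapshots.

For an $N$-level operator $O$, define $B_O$ by $\chi_{B_O}=\chi_O/\mu$. This is a Schwartz function, because $\chi_O$ is a polynomial times $e^{-|\xi|^2/2}$. The single-shot estimate of $\mathrm{Tr}\,\rho O$ is

$$\hat o=\mathrm{Tr}[O\sigma(\alpha,n)]=\frac{\lambda^n}{q(\alpha)}\,p_{B_O}(n|\alpha).$$

**Lemma III.1.** *If $O$ is $N$-level and $|W|\le6$, then $\|B_OW\|_*\lesssim\kappa^{-1/2}\|O\|_2$.*

*Proof.* Right multiplication acts on characteristic functions by

$$\chi_{A\hat a}=(\xi/2-\partial_{\bar\xi})\chi_A,\qquad\chi_{A\hat a^\dagger}=(\bar\xi/2+\partial_\xi)\chi_A.$$

By the Leibniz rule, $\chi_{B_OW}$ is a sum of at most $2^6$ terms $\pm\kappa^{-j/2}\,\partial^j(1/\mu)\,\chi_{OW'}$, where $W'$ is a subword of $W$.

The bounds on $\iota$ show that $1/\iota(|v|^2)$ and its derivatives in $v$ are $O(1+|v|)$. Equation (2) then gives

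$$\kappa^{-j/2}\,|\partial^j(1/\mu)|\lesssim\kappa^{-1/2}\langle|\xi|\rangle\,e^{2|\xi|^2/\kappa}.$$

It remains to bound $\|e^{4|\xi|^2/\kappa}\chi_A\|_2$ for $A=OW'$. This operator is $(N+6)$-level, and $\|A\|_2\le\|O\|_2$.

If $A$ is $J$-level, then $[A,\hat a]$ is $(J+1)$-level, has norm at most $2\sqrt J\|A\|_2$, and has characteristic function $\xi\chi_A$. Iterating gives

$$\int|\xi|^{2j}|\chi_A|^2d\xi\le4^jJ(J+1)\cdots(J+j-1)\|A\|_2^2.$$

Summing the exponential series, we get $\int e^{t|\xi|^2}|\chi_A|^2d\xi\le(1-4t)^{-J}\|A\|_2^2$. For $t=8/\kappa$ and $J=N+6$, the prefactor is $(1-1/2N)^{-N-6}\le2^7$. ∎

We can now state the main result. It places no cutoff or energy constraint on the state.

**Theorem III.2.** *For every single-mode state $\rho$ and every $N$-level operator $O$,*

$$\mathbb E\,\hat o=\mathrm{Tr}\,\rho O,\qquad\mathbb E\,|\hat o|^2\lesssim\sqrt N\,\|O\|_2^2,\qquad|\hat o|\lesssim N\|O\|_2 .$$

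*Proof.* Write $B=B_O$ and $\nu=1+n/\kappa$. Plancherel's theorem and Eq. (1) give

$$\mathbb E\,\hat o=\sum_n\lambda^n\int p_\rho\,p_B\,d\alpha=\int\overline{\chi_\rho}\,\frac{\chi_O}\mu\sum_n\lambda^n\ell_n^2\,d\xi=\mathrm{Tr}\,\rho O.$$

For the second moment, use Lemma II.3 and $\lambda^n\nu^2\lesssim1$:

$$\mathbb E|\hat o|^2=\kappa\sum_n\lambda^{2n}\int p_\rho\,\big|(1+|\alpha|^2/\kappa)\,p_B\big|^2d\alpha\lesssim\kappa\sum_{|W|\le3}Q_\rho(BW).\tag{8}$$

By Lemmas II.2(b) and III.1, the right-hand side is $O(\kappa\cdot\kappa^{1/2}\cdot\kappa^{-1})\,\|O\|_2^2$.

Finally, Eq. (1) and $\|\ell_n(|\cdot|)\|_2=1$ give $|p_{BW}|\le\|\chi_{BW}\|_2\lesssim\sqrt\kappa\,\|BW\|_*$. Applying Lemma II.3 twice and then Lemma III.1 yields

$$|\hat o|\lesssim\kappa\lambda^n\nu^2\max_{|W|\le6}|p_{BW}|\lesssim\kappa\lambda^n\nu^2\|O\|_2,\tag{9}$$

which proves the last claim. ∎

**Corollary III.2.1.** *Let $O_1,\dots,O_L$ be $N$-level observables, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, all $\mathrm{Tr}\,\rho O_i$ can be estimated to within $\epsilon$ from*

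$$T=O\!\left(\frac{\sqrt N\,\max_i\mathrm{Tr}\,O_i^2}{\epsilon^2}\,\log\frac{2L}\delta\right)$$

*snapshots, with the factor multiplying the logarithm rounded up to an integer.*

*Proof.* For a variance bound $v$, the median of $\lceil2\log(2L/\delta)\rceil$ means of $\lceil34v/\epsilon^2\rceil$ samples each has this guarantee [2]. ∎

The detector need not resolve arbitrarily large counts. By Eq. (9), setting $\hat o=0$ for $n\ge CN\log(2N/\epsilon)$ introduces a bias of at most $\epsilon\|O\|_2$ and does not increase the second moment.

### B. Density matrix estimation

The same snapshots improve the $N^4\log N$ bound of Ref. [1] for $\rho^{(N)}=P_N\rho P_N$.

**Corollary III.2.2.** *Let $\epsilon,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:*

*(a) $\|\sigma_T-\rho^{(N)}\|_\infty\le\epsilon$, if $T\ge CN^{3/2}\epsilon^{-2}\log(2N/\delta)$;*

*(b) $\|\sigma_T-\rho^{(N)}\|_1\le\epsilon$, if $T\ge CN^3\epsilon^{-2}\log(2/\delta)$.*

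*Proof.* Theorem III.2 gives $\mathbb E\sigma=\rho^{(N)}$ and $\|\sigma\|_2\lesssim N$. For a unit vector $\phi$ in the range of $P_N$, it also gives

$$\langle\phi|\mathbb E\sigma^2|\phi\rangle=\sum_{j<N}\mathbb E|\langle j|\sigma|\phi\rangle|^2\lesssim N^{3/2}.$$

The matrix Bernstein inequality [15] bounds the failure probability in (a) by $2N\exp[-T\epsilon^2/C(N^{3/2}+N\epsilon)]$.

For (b), we have $\mathbb E\|\sigma_T-\rho^{(N)}\|_2^2\lesssim N^2/T$. Changing one sample changes this norm by $O(N/T)$. McDiarmid's inequality therefore gives $\|\sigma_T-\rho^{(N)}\|_2\lesssim N\sqrt{\log(2/\delta)/T}$ with probability at least $1-\delta$. The trace norm is larger by a factor of at most $\sqrt N$. ∎

For sufficiently small $\epsilon$, learning an $N$-dimensional state to trace distance $\epsilon$ requires $\Omega(N^3/\epsilon^2)$ copies with any single-copy measurements, even adaptive ones [16]. Part (b) is therefore optimal.

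## IV. Multimode shadows

For an $M$-mode state, we run the protocol independently on every mode. If $O$ acts on a set $A$ of $k$ modes, we set $\hat o=\mathrm{Tr}[O\bigotimes_{j\in A}\sigma(\alpha_j,n_j)]$.

**Theorem IV.1.** *Let $N\ge2$, and let $O$ be $N$-level on each mode of $A$. For every state $\rho$, with reduced state $\rho_A$, we have $\mathbb E\,\hat o=\mathrm{Tr}\,\rho_AO$ and*

$$\mathbb E|\hat o|^2\le\big(C\sqrt{N\log N}\big)^k\,\|\rho_A\|_2\,\|O\|_2^2.$$

*Proof.* Use the products over modes of $\ell_n$, $\mu$, $m$ and the weight in $\|\cdot\|_*$. The proof of unbiasedness is unchanged.

Lemma II.3 applies to one mode at a time, with the other outcomes fixed. This gives Eq. (8) with prefactor $(C\kappa)^k$ and one word per mode. The proof of Lemma II.2(a) uses only a pointwise bound on $m$ and Cauchy–Schwarz, so it holds with constant $(C\sqrt{\kappa\log\kappa})^k$. Lemma III.1 bounds a linear map between Hilbert spaces. The norm of a tensor product of such maps is the product of their norms, so it holds with constant $(C\kappa^{-1/2})^k$. Combining these three bounds proves the theorem. ∎

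Unlike the multimode bound of Ref. [1], this one does not depend on an expansion of $\rho$ into product operators.

**Corollary IV.1.1.** *With probability at least $1-\delta$, a shadow of size $(CN^3)^k\epsilon^{-2}\log(2M^k/\delta)$ estimates all truncated $k$-mode reduced density matrices to trace-norm error $\epsilon$.*

*Proof.* A product snapshot has dimension $N^k$ and Hilbert–Schmidt norm at most $(CN)^k$. Repeat the proof of Corollary III.2.2(b), and take a union bound over the sets $A$. ∎

## V. Lower bounds

We consider protocols that measure each mode of each of $T$ copies of a $k$-mode state separately. The settings are drawn in advance from an arbitrary joint distribution. After measuring, the protocol receives a pure target $\psi$ and must estimate $\langle\psi|\rho|\psi\rangle$ to within $\epsilon$, with probability at least $2/3$. It must do so for all $\rho$ and $\psi$ that are $N$-level on each mode.

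**Theorem V.1.** *There are constants $c_0,N_0>0$ such that the following hold for $N\ge N_0$ and $\epsilon\le1/8$.*

*(a) If each measurement is a Gaussian unitary followed by photon counting, then $T\ge(c_0\sqrt N)^k/\epsilon^2$.*

*(b) If each measurement is a Gaussian measurement or a displaced parity measurement, then $T\ge(c_0N)^k/\epsilon^2$.*

*Proof.* For a POVM $E$ and unit vectors $u,v$, let $V(u,v)=\int|\langle v|E(dy)|u\rangle|$. This *visibility* is at most one, is multiplicative under tensor products, and cannot increase under post-processing. Replacing $u,v$ by unit vectors $u',v'$ changes it by at most $\|u-u'\|+\|v-v'\|$. For any event $S$, Cauchy–Schwarz gives

$$V(u,v)\le\sqrt{\Pr\nolimits_u(S^c)}+\sqrt{\Pr\nolimits_v(S)}.\tag{10}$$

*Reduction.* Suppose that a random orthonormal pair $u,v$ in the range of $P_N$ satisfies $\mathbb EV\le\eta$ for every allowed single-mode POVM. Let $\mathbf u,\mathbf v$ be the tensor products of $k$ independent such pairs, and set

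$$\rho_\pm=\tfrac12\big(|\mathbf u\rangle\langle\mathbf u|+|\mathbf v\rangle\langle\mathbf v|\big)\pm2\epsilon\big(|\mathbf u\rangle\langle\mathbf v|+|\mathbf v\rangle\langle\mathbf u|\big).$$

These states have fidelities $\frac12\pm2\epsilon$ with $\psi=(\mathbf u+\mathbf v)/\sqrt2$.

Their outcome densities are $\bar p\pm4\epsilon\,\mathrm{Re}\,g$, where $g$ is the density of $\langle\mathbf v|E|\mathbf u\rangle$ and $|g|\le\bar p$. The $\chi^2$ divergence, and hence the relative entropy, is at most $128\epsilon^2V(\mathbf u,\mathbf v)$ per copy. The two experiments, including the settings and the pairs, therefore have relative entropy at most $128\epsilon^2T\eta^k$. A successful protocol distinguishes them with probability $2/3$, so Pinsker's inequality gives $T\ge\eta^{-k}/(576\epsilon^2)$.

It remains to construct pairs with $\eta\lesssim N^{-1/2}$ for (a) and $\eta\lesssim N^{-1}$ for (b). Pairs within $O(N^{-2})$ of orthonormal $N$-level pairs suffice. We use phase-space coordinates $z=(x,p)$, with $\hat a=(\hat x+i\hat p)/\sqrt2$.

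*Part (a).* Let $u,v$ be coherent states centered at $z$ and $z'$, where $z$ and $-z'$ are independent and uniform in $[\sqrt N/4,\sqrt N/2]^2$. Their overlap and their weight outside the range of $P_N$ are exponentially small in $N$.

The protocol measures the Weyl quantization $\hat H$ of a quadratic polynomial $H$ with positive definite Hessian. Put $h=|H_x|+|H_p|+H_{xx}+H_{pp}$. Expanding $H$ about $z$ gives $\|(\hat H-H(z))^2u\|\lesssim h(z)^2$, and likewise for $v$. Let $S$ be the event that the outcome is closer to $H(z)$ than to $H(z')$. Markov's inequality for the fourth moment and Eq. (10) give

$$V\lesssim\min\Big\{1,\frac{h(z)^2}{(H(z)-H(z'))^2}\Big\}+\min\Big\{1,\frac{h(z')^2}{(H(z)-H(z'))^2}\Big\}.$$

Let $\varphi$ be a quadratic polynomial in one variable, and let $\Delta(x)$ be the distance from $x$ to its nearest complex root. Then $|\varphi'/\varphi|\le2/\Delta$ and $|\varphi''/\varphi|\le2/\Delta^2$, so

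$$\int_{\mathbb R}\min\{1,(\varphi'^2+\varphi''^2)/\varphi^2\}\,dx\lesssim1.$$

Fix $z'$ and apply this to $H(z)-H(z')$ along each coordinate of $z$. The first term in the bound on $V$ then has mean $O(N^{-1/2})$. The second term is symmetric.

*Part (b).* Fix a smooth unit vector $f\in L^2(\mathbb R)$ supported in $[-1,1]$, and put $d=\sqrt N/10$. Start from the orthogonal wavefunctions $d^{-1/2}f(x/d\mp2)$. Their Wigner functions are $\mathcal W_f(x/d\mp2,dp)$, where $\mathcal W_f$ is a Schwartz function. They vanish unless $d\le\pm x\le3d$, and they decay rapidly for $|p|\gg1/d$. Obtain $u,v$ by applying to both a uniformly random rotation, followed by a displacement uniform in a disk of radius $d$.

A heterodyne measurement of either state gives $|z|^2/2\ge N$ with probability $O(N^{-4})$. A Fock state with $n\ge N$ gives this event with probability at least $1/2$, and the event is rotation invariant. Hence $\|(1-P_N)u\|\lesssim N^{-2}$, and likewise for $v$.

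For displaced parity, $V$ is a constant times the modulus of the cross-Wigner function of $u,v$ at one point. That function has $L^1$ norm independent of $d$. Averaging over the displacement gives $\mathbb EV\lesssim d^{-2}$.

Every Gaussian measurement is a post-processing of one whose outcome distribution is the Wigner function convolved with Gaussian noise of the following form. The noise has variance $t^2/2$ along $(\cos\theta,\sin\theta)$ and $1/(2t^2)$ in the perpendicular direction, where $0\le t\le1$. The case $t=0$ is homodyne detection.

Our displacement only shifts the outcome, and our rotation makes $\theta$ uniform. After undoing the shift, we can guess between $u$ and $v$ from the sign of either component of the outcome. We bound the error probabilities by replacing each Wigner function with its modulus and applying Markov's inequality for the fourth moment. Equation (10) gives

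$$V\lesssim\min\Big\{1,\Big(\frac{t+1/d}{d\cos\theta}\Big)^2,\Big(\frac{1/t+1/d}{d\sin\theta}\Big)^2\Big\}.$$

Angles with $|\cos\theta|\ge1/2$ contribute $O(d^{-2})$. On the remaining angles there are two cases.

- If $t\le1/d$, then $V\lesssim\min\{1,(d^2\cos\theta)^{-2}\}$.
- If $t>1/d$, then $V\lesssim d^{-2}\min\{t^2/\cos^2\theta,\;t^{-2}\}$.

In both cases the average over $\theta$ is $O(d^{-2})=O(1/N)$. ∎

Together with Corollary III.2.1, part (a) shows that the single-mode sample complexity of photon-counting shadows for fidelity estimation is $\Theta(\sqrt N/\epsilon^2)$.

## VI. Outlook and conclusions

Resolving the full photon count reduces the cost of predicting fidelities from at least order $N$ to exactly order $\sqrt N$. It also makes displaced counting an optimal single-copy method for trace-norm tomography. Neither gain needs squeezing, ancillas or feedback.

For $k\ge2$ modes, our bounds differ by $(C\log N)^{k/2}$, and we have not optimized the constants. The lower bounds assume non-adaptive settings. An adaptive protocol could first locate the two components of our cat states, so its complexity remains open. It is also open how much photon loss the advantage tolerates.

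## Appendix A: Removing the logarithm

Here we prove Lemma II.2(b). Normalize $\|B\|_*=1$. With $a,b,c$ as in Eq. (5), put $f(\xi)=\chi_B(\xi)/\langle a\rangle$ and $w(\xi,\zeta)=\langle a\rangle\langle b\rangle\,m(a,b,c)$. Then

$$Q_\rho(B)=\iint\overline{\chi_\rho(\zeta)}\,w(\xi,\zeta)\,f(\xi)\overline{f(\xi-\zeta)}\,d\xi\,d\zeta,\qquad|w|\lesssim\frac{\sqrt\kappa}c.\tag{A1}$$

The estimate in Eq. (6) shows that the regions $c\le1$ and $c\ge\sqrt\kappa$ contribute $O(\sqrt\kappa)$. For the first we use $|\chi_\rho|\le1$, and for the second $\|\chi_\rho\|_2\le1$. From now on, all kernels are restricted to $1\le c\le\sqrt\kappa$.

Call a kernel $R(\xi,\zeta)$ *negligible* if it satisfies one of the following conditions:

$$\text{(N1)}\ \ \int|R|^2d\zeta\lesssim\kappa e^{4a^2/\kappa}\ \text{ for all }\xi,\qquad\text{(N2)}\ \ \int|R|^2d\xi\lesssim\kappa\ \text{ for all }\zeta.$$

Such a kernel contributes $O(\sqrt\kappa)$ in place of $w$ in Eq. (A1). To see this, apply Cauchy–Schwarz to the double integral, grouping $R$ with $f(\xi)$ under (N1) and with $\chi_\rho(\zeta)$ under (N2).

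Let $\theta_0\in[0,\pi]$ be the angle between $\xi$ and $\zeta$, so that $s(\theta_0)=b$ in Eq. (4). Put $\gamma=\sin\theta_0$ and define

$$w_0=\frac{\sqrt\kappa}{2\pi c}\,G\Big(\frac a{\sqrt\kappa\,\gamma}\Big)\cos(ac\gamma),\qquad G(t)=te^{-t^2/2}.$$

**Step 1: $w-w_0$ is a sum of negligible kernels.** Both $w$ and $w_0$ are $O(\sqrt\kappa/c)$. Their restrictions to $a\le2c$ therefore satisfy (N2). Their restrictions to $\gamma\le(c/\sqrt\kappa)^{1/4}$ satisfy (N1), because $\int_1^{\sqrt\kappa}(c/\sqrt\kappa)^{1/4}\,dc/c\lesssim1$.

On the remaining region, set $\tau=1/(\sqrt\kappa\,c\gamma)$ and $\beta=c/a+\kappa^{-1/4}$. Then $\tau/\gamma\le\kappa^{-1/4}$. In Eq. (4), both $s=s(\theta)$ and $b$ lie in $[a-c,a+c]\subset[a/2,3a/2]$. Equation (2) therefore gives

$$K(s,b)=\frac{\sqrt\kappa}{\sqrt{8\pi}\,a}\,\big(e^{-a^2/2\kappa}+O(\beta)\big)\,e^{-\kappa(s-b)^2/2}.$$

Substitute $\theta=\theta_0+\tau y$. We have $s-b=2ac(\cos\theta_0-\cos\theta)/(s+b)$, and $|\cos\theta_0-\cos\theta|\ge\gamma\tau|y|/\pi$ for $\theta\in[0,\pi]$. Hence

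$$\sqrt\kappa\,(s-b)=y+O\big(\beta(|y|+y^2)\big),\qquad\sqrt\kappa\,|s-b|\ge|y|/5.$$

It follows that

$$\big|e^{-\kappa(s-b)^2/2}-e^{-y^2/2}\big|\lesssim\beta(1+y^4)e^{-y^2/50}.$$

The phase in Eq. (4) is

$$ac\sin\theta=ac\gamma+\frac{a\cos\theta_0}{\sqrt\kappa\,\gamma}\,y+O(a\kappa^{-3/4}y^2).$$

The range of $y$ contains $|y|\le\gamma/\tau$, so extending it to $\mathbb R$ changes the Gaussian integral by $O(\kappa^{-1/4})$. Evaluating that integral gives

$$m=\frac1{2\pi ac\gamma}\Big[e^{-a^2/2\kappa\gamma^2}\cos(ac\gamma)+O(\beta+a\kappa^{-3/4})\Big].$$

Since $\langle a\rangle\langle b\rangle=a^2(1+O(c/a))$, we obtain

$$|w-w_0|\lesssim\frac1\gamma+\frac{a(1+a/\sqrt\kappa)}{\kappa^{1/4}c\gamma}.$$

On this region $\gamma^{-2}\le\kappa^{1/4}c^{-1/2}$. The squares of the two terms therefore have $\zeta$-integrals $O(\kappa)$ and $O(\kappa^{-1/4}a^2(1+a/\sqrt\kappa)^2)$. Both satisfy (N1).

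**Step 2: $w_0$ contributes $O(\sqrt\kappa)$.** We have $\cos(ac\gamma)=\cos\mathrm{Im}(\xi\bar\zeta)$. If $g_j=\chi_{A_j}$, then

$$\zeta\mapsto\int e^{\pm i\,\mathrm{Im}(\xi\bar\zeta)}g_1(\xi)\overline{g_2(\xi-\zeta)}\,d\xi\tag{A2}$$

is the characteristic function of $A_1A_2^\dagger$ or $A_2^\dagger A_1$. Its $L^2$ norm is thus at most $\|g_1\|_2\|g_2\|_2$.

Split $f=\sum_uf_u$ over $u\in\{1,\frac12,\frac14,\dots\}$. For $u<1$, let $f_u$ be the restriction of $f$ to $u/2<a/\sqrt\kappa\le u$, and let $f_1$ be its restriction to $a/\sqrt\kappa>1/2$. Introduce a free angle $\omega$, and put

$$G_\omega(\xi)=G\Big(\frac a{\sqrt\kappa\,|\sin(\arg\xi-\omega)|}\Big).$$

On the support of $f_u$,

$$|G_\omega|\le1,\qquad\int_0^{2\pi}G_\omega^2\,d\omega\lesssim u,\qquad|\partial_\omega G_\omega|\lesssim1/u.$$

These bounds follow from $G(t)\le\min\{1,t\}$ and the boundedness of $t^2G'(t)$.

Fix either sign. Let $\Phi_u(\zeta,\omega)$ be the function (A2) with $g_1=G_\omega f_u$ and $g_2=f$, and put $\Psi_u(\zeta)=\Phi_u(\zeta,\arg\zeta)$. For each $c$, Cauchy–Schwarz in $\xi$ gives

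$$\int_0^{2\pi}|\Psi_u(ce^{i\omega})|^2d\omega\lesssim u.$$

The Sobolev inequality on the circle and the norm bound for (A2) give

$$\int|\Psi_u|^2d\zeta\lesssim\int_0^{2\pi}\!\!\int\big(|\Phi_u|^2+|\partial_\omega\Phi_u|^2\big)\,d\zeta\,d\omega\lesssim u^{-2}.$$

Using the first estimate for $c\le u^{-2}$ and the second for $c>u^{-2}$, we find

$$\int_{c\ge1}\frac{|\Psi_u|^2}{c^2}\,d\zeta\lesssim u\log(1/u)+u^2.$$

By Cauchy–Schwarz in $\zeta$, the contribution of $w_0$ to Eq. (A1) is at most

$$C\sqrt\kappa\,\|\chi_\rho\|_2\sum_u\sqrt{u\log(1/u)+u^2}\lesssim\sqrt\kappa.$$

This proves Lemma II.2(b). ∎
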